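# Exponential Lower Bounds for Gibbs Algorithms for a Normal Model With a Global-Local Shrinkage Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamura (2025) proved that certain Gibbs samplers for linear regression with $p\le n$ are geometrically ergodic under any local shrinkage prior, and left their rates open. We show that the worst-case mixing time is exponential in $n$ for every local prior density. We assume fixed priors and a global prior density that vanishes at most polynomially at zero. The lower bounds apply to any algorithm each of whose steps keeps fixed the error variance, the coefficients, the local scales, or the products of the global and local scales. First, for the horseshoe with an orthogonal design, we exhibit a trap for typical data from explicit regression models whenever $p/n\to\gamma\in(0.586,1)$. Second, for any local density there is $\gamma_0<1$ such that, under a half-Cauchy global prior and for large $n$, every standardized full-rank design with $\gamma_0n\le p<n$ admits data on which all these algorithms are exponentially slow, even from a warm start. Finally, two of Hamura's samplers are shown to be uniformly ergodic for all proper priors. For well-conditioned designs and bounded signal-to-noise ratio, the resulting upper bound matches the exponential order of the lower bound.

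## 1 Introduction

The horseshoe prior of Carvalho, Polson and Scott (2010) and other global-local priors are standard tools in sparse regression, and their posteriors are usually explored by Gibbs sampling. Geometric ergodicity of such samplers was established, under restrictions on the shrinkage parameters, by Johndrow, Orenstein and Bhattacharya (2020), Biswas et al. (2022), and Bhattacharya, Khare and Pal (2022). For full-rank designs, Hamura (2025) used a reparameterization and a latent vector to cover every local prior, under a moment or support condition on the global prior. He named quantitative bounds as a remaining issue.

There are reasons to hope for good bounds. With a fixed penalty, the Bayesian lasso posterior is unimodal (Park and Casella, 2008), and polynomial mixing bounds are available (Lee and Zhang, 2024; Cui and Qin, 2025). Ascolani and Zanella (2024) obtained dimension-free bounds for regular hierarchical models with data generated from the model. Collapsed updates of the global scale also work well in practice (Chin, Ding and Nishimura, 2026).

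The closest negative results concern other mechanisms. Liu and Hodges (2003) studied bimodality of variance components in a Gaussian model whose restricted likelihood is unimodal, so that the second mode comes from the prior. Polson and Scott (2011) found bimodality when the global scale is not tied to the error scale; in our model the two are tied. Exponentially slow mixing has been proved for some discrete problems, including variable selection (Yang, Wainwright and Jordan, 2016) and a uniformly ergodic sampler for motif discovery (Woodard and Rosenthal, 2013). We know of no earlier lower bound covering all local priors, or all designs of given dimensions.

The first half of this paper gives an explicit example. We use the horseshoe prior, an orthogonal design, and strong signals of equal size. A sampler started with a small global scale attributes the signal to noise for exponentially many steps, although that explanation has exponentially small posterior probability.

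The second half contains the main result. When $p/n$ is close to one, two separated phases arise for every local prior and, under a half-Cauchy global prior, for every standardized design. The reason is Cramér's theorem that a normal law has only normal convolution factors. A shrinkage prior is not normal, so it cannot explain only part of a Gaussian-looking response without an exponential loss of likelihood. The posterior must explain almost none of the response or almost all of it. We prove that this holds uniformly over designs and that collapsed updates do not cross the barrier.

Section 2 defines the algorithms and treats the horseshoe. Section 3 gives the general lower bound and the upper bound, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2 The Horseshoe Case

### 2.1 The model and algorithms

The model is
$$
y\sim \mathrm N_n(X\beta,\sigma^2I),\quad \beta_k\sim \mathrm N(0,\sigma^2\tau^2\lambda_k^2),\quad \lambda_k\sim\pi_\lambda,\quad \tau^2\sim\pi_\tau,\quad \sigma^2\sim \mathrm{IG}(a',b'),
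$$
for $k=1,\dots,p$. Here $\pi_\lambda$ and $\pi_\tau$ are probability densities on $\mathbb R$ and $(0,\infty)$. They and $a',b'>0$ do not depend on $n$. The horseshoe corresponds to a Cauchy or half-Cauchy $\pi_\lambda$. Throughout, $X$ has rank $p$ and is *standardized*, meaning that each column has squared norm at most $n$.

For the lower bounds we assume that, for some $a_0>0$,
$$
\pi_\tau(t)\ge t^{a_0}\quad\text{for all sufficiently small }t>0. \tag{2.1}
$$
This holds for gamma and three-parameter beta priors, including the half-Cauchy prior on $\tau$, and for their truncations from above.

Put $v=(\tau^2\lambda_k^2)_{k=1}^p$ and $\tilde\beta_k=\beta_k/(\tau\lambda_k)$. For $0<d<1/\|X\|^2$, where $\|X\|$ is the operator norm, Hamura's latent vector can be written as
$$
\theta\mid\beta,\sigma^2,y\sim \mathrm N_p\big(\beta+dX^\top(y-X\beta),\ \sigma^2d(I-dX^\top X)\big). \tag{2.2}
$$
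It gives
$$
p(\lambda\mid\theta,\tilde\beta,\sigma^2,\tau^2,y)\propto\prod_{k=1}^p\exp\Big\{-\frac{(\tau\lambda_k\tilde\beta_k-\theta_k)^2}{2d\sigma^2}\Big\}\pi_\lambda(\lambda_k). \tag{2.3}
$$
His four samplers are as follows, numbered as in the revised version of his paper.

- **H0** (Algorithm 2.1, for the horseshoe). Draw all other variables given $v$, and then $v$ given all other variables.
- **H1** (Algorithm 3.1). Draw $\lambda$ from (2.3), then $\tau^2$ given $\lambda$, and then $(\sigma^2,\tilde\beta,\theta)$ given $(\tau^2,\lambda)$.
- **H2** (Algorithm 3.2). Proceed as in H1, but draw $\tau^2$ given $(\lambda,\tilde\beta,\sigma^2)$.
- **H3** (Algorithm 3.3). Draw $(\lambda,\tilde\beta)$ given $(\theta,\sigma^2,\tau^2)$, then $\tau^2$ given $(\lambda,\tilde\beta)$, and finish as in H1.

Let $\Pi$ denote the posterior, extended by any latent or working variables that the algorithm uses.

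**Definition 2.1.** A *conditional move* is a $\Pi$-invariant Markov kernel that leaves a specified one of $\sigma^2$, $\beta$, $\lambda$ and $v$ unchanged.

Each scan of H0–H3 consists of two conditional moves. In H1–H3, the first step fixes $\sigma^2$ and the remaining steps together fix $\lambda$. Hamura's working-parameter update is a further conditional move. The exact samplers of Johndrow et al. (2020) and Bhattacharya et al. (2022) are also in this class, as is the linear-model sampler of Chin et al. (2026) with exact integration. The class even allows an exact joint draw of $(\beta,\lambda,\tau^2)$ given $\sigma^2$.

### 2.2 A lower bound

Let
$$
G(x)=\int_0^1\frac{e^{xs^2}-1}{s^2}\,ds=\sum_{j\ge1}\frac{x^j}{j!\,(2j-1)}.
$$
By the *small-scale start* we mean drawing $(\lambda,\tau^2)$ from the prior conditioned on $\tau\le1/n$, and then drawing the other variables from their conditional posterior.

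**Theorem 2.1.** *Take the horseshoe prior, assume (2.1), and let $X^\top X=nI$. Let $y\sim \mathrm N_n(X\beta^0,I)$, where $\beta^0$ has $q$ nonzero entries, each equal to $\pm h/\sqrt n$. Suppose that $p/n\to\gamma<1$, $q/n\to\rho>0$, and*
$$
\rho\,G\big(1/(2\rho)\big)<\gamma. \tag{2.4}
$$
*For every sufficiently large fixed $h$, there is $c>0$ such that the following hold with probability tending to one over $y$.*

*(i) $\Pi\{\sigma^2\ge\|y\|^2/(2n)\}\le e^{-n}$.*

*(ii) Run any sequence of conditional moves from the small-scale start. With probability at least $1-2n^{-1/4}$, we have $\sigma^2\ge\|y\|^2/(2n)$ after each of the first $e^{cn}$ moves.*

The true error variance is one, whereas $\|y\|^2/n\to1+\rho h^2$. If $q=p$, condition (2.4) holds for $\gamma>0.586$. At $\gamma=3/4$, the larger ratio in Hamura's simulation study, it holds when at least 40% of the coefficients are nonzero.

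It is known that the marginal likelihood of a global scale can be maximized at zero (Polson and Scott, 2011). The situation here is different: by (i), the posterior rejects the pure-noise explanation, and only the algorithm retains it.

## 3 The General Case

### 3.1 A lower bound

Let $P_X$ be the projection onto the column space of $X$, and put
$$
\omega=\frac{\|y-P_Xy\|^2+2b'}{\|y\|^2+2b'}.
$$
Keeping $\omega$ away from zero amounts to bounding the signal-to-noise ratio. We use either of two conditions.

- **(a)** $\int_0^\infty t^{(n-p)/2}\pi_\tau(t)\,dt=\infty$.
- **(b)** For a fixed $\kappa>0$, we have $p\le(1-\kappa)n$ and $X^\top X\succeq\kappa nI$.

For the half-Cauchy prior on $\tau$, condition (a) holds whenever $p<n$, so nothing further is required of the design. Condition (b) allows light-tailed and truncated global priors. If $p/n\to\gamma<1$, it holds for $X^\top X=nI$ and, with probability tending to one, for Gaussian designs with columns scaled to squared norm $n$.

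**Theorem 3.1.** *For every density $\pi_\lambda$ there are $\gamma_0<1$ and $c>0$, depending only on $\pi_\lambda$, with the following property. Assume (2.1), and take any sequence of standardized full-rank designs with $\gamma_0n\le p<n$ for which (a) or (b) holds. Let $e$ be orthogonal to the columns of $X$, with $\|e\|^2=n-p$. Let $u$ be a uniformly distributed unit vector in their span. With probability tending to one, there is $h>0$ such that $y_*=hu+e$ satisfies the following.*

*(i) For $y=y_*$, there is an initial distribution with density at most $2$ with respect to $\Pi$ such that, after any $m$ conditional moves, the total variation distance from $\Pi$ is at least*
$$
1/2-me^{-cn}.
$$

*(ii) For every $y$ with $\|y-y_*\|\le c\sqrt{n-p}$, the same bound holds for some initial distribution.*

*(iii) Under (b), the value of $\omega$ at $y_*$ is at least a constant $\omega_0>0$. In particular, $\|y_*\|^2=O(n)$.*

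The same data defeat all the algorithms of Section 2.1, for every $d$, and any alternation between them. No tail, moment or smoothness condition is imposed on $\pi_\lambda$. For example, the theorem covers the Bayesian lasso once its scale is given a half-Cauchy prior.

The separation into two phases does require $|\lambda_k|$ to be random. If $\lambda_k\equiv1$ and $X^\top X=nI$, the marginal likelihood is log-concave in $\log(1+n\tau^2)$, as can be seen from (S1) below.

### 3.2 An upper bound

Hamura's Theorem 3.1 assumes a positive moment of $\pi_\tau$ for H1 and bounded support for H2. The next result removes both assumptions. Its proof builds on his minorization and moment calculations. Let $\mu$ be the smallest eigenvalue of $X^\top X$, and let $F$ be the prior distribution function of $\tau^2$.

**Theorem 3.2.** *Let $\pi_\lambda$ and $\pi_\tau$ be any probability densities. Choose $L\ge1$ with $\int_{-L}^L\pi_\lambda\ge1/2$ and $t\ge d$ with $F(t)>0$. From any initial state, the total variation distance from $\Pi$ after $2m+1$ scans of H1 or H2 is at most $(1-\varepsilon)^m$, where*
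$$
\varepsilon=2^{-p-2}F(t)^2\exp\Big\{-\frac{60L^2t(n+2a')}{\omega d^2\mu}\Big\}.
$$

Define the mixing time as the number of scans needed to reach distance $1/4$ from every initial state.

**Corollary 3.1.** *In the setting of Theorem 3.1, assume (b) and suppose that $d\mu$ is bounded away from zero. The largest mixing time of H1 over data with $\omega\ge\omega_0$ is $e^{\Theta(n)}$. The same holds for H2.*

Such a $d$ exists when $X^\top X$ has bounded condition number. The lower bound follows from Theorem 3.1(i) and (iii). For the upper bound, take $t=d$ in Theorem 3.2. Since $\mu\le n$, we have $1/d=O(n)$, and (2.1) bounds $F(d)$ below by a power of $1/n$.

## 4 Discussion

Hamura's theorem for general local priors can be strengthened to uniform ergodicity for all proper priors. Under (2.1), it cannot be strengthened to a subexponential mixing bound valid for all data and all $p<n$. This remains true for orthogonal designs, for every choice of local density, and after any augmentation or collapsing that produces conditional moves.

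The results have limits. The constant $\gamma_0$ comes from a compactness argument and is not explicit, and we do not claim that (2.4) is necessary. The examples have many nonzero effects, so they do not rule out fast mixing for very sparse signals. Priors that change with $p$ are not covered. These include the priors in Hamura's Theorem 2.1, whose shape parameter must grow with $p$. Finally, the lower bounds do not apply to tempering or to moves that change $\sigma^2$, $\beta$, $\lambda$ and $v$ simultaneously. Any algorithm with a polynomial guarantee for all data must use some step outside Definition 2.1.

# Supplementary Materials

Section S1 collects facts used repeatedly. Theorems 2.1, 3.1 and 3.2 are proved in Sections S2, S3 and S4, respectively.

## S1 Preliminaries

Write $P_\pi$ and $E_\pi$ for prior probability and expectation. Put
$$
n'=n+2a',\quad M=I+X\operatorname{diag}(v)X^\top,\quad Q=y^\top M^{-1}y+2b',\quad Q_0=\|y\|^2+2b'.
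$$
Write $P_Xy=\|P_Xy\|u$, where $u$ is a unit vector in the column space of $X$. Let $r=u^\top M^{-1}u\in(0,1]$ and $R=Q/Q_0$. Integrating out $(\beta,\sigma^2)$ shows that the posterior density of $(\lambda,\tau^2)$ with respect to its prior is $\ell/Z$, where
$$
\ell=|M|^{-1/2}R^{-n'/2},\qquad R=\omega+(1-\omega)r,\qquad Z=E_\pi\ell. \tag{S1}
$$
Let $\Pi^*=Z\Pi$. This is the prior times the likelihood, divided by the marginal likelihood of the model $\beta=0$.

By conjugacy, given $(\lambda,\tau^2)$,
$$
Q/\sigma^2\sim\chi^2_{n'},\qquad \big(\|y-X\beta\|^2+\|\tilde\beta\|^2+2b'\big)/\sigma^2\sim\chi^2_{n'+p}. \tag{S2}
$$
Given also $\sigma^2$, we have $X\beta\sim \mathrm N_n((I-M^{-1})y,\sigma^2(I-M^{-1}))$. Thus $y^\top X\beta/Q_0$ is conditionally normal with mean $1-R$ and variance at most $\sigma^2/Q_0$. For $\epsilon>0$, it follows that
$$
\Pi\big\{|y^\top X\beta/Q_0-(1-R)|>\epsilon\ \big|\ \lambda,\tau^2\big\}\le P(\chi^2_{n'}<n'/2)+2e^{-\epsilon^2n'/4}. \tag{S3}
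$$

The next lemma is a form of the usual bottleneck argument.

**Lemma S1.** *Let $\Gamma$ be a positive multiple of $\Pi$, and let $A$ be an event. Suppose that each of $\sigma^2,\beta,\lambda,v$ determines an event whose symmetric difference with $A$ has $\Gamma$-measure at most $\epsilon$. If the initial measure is at most $K\Gamma$, then the paths on which $1_A$ changes during $m$ conditional moves have measure at most $2mK\epsilon$.*

**Proof.** By invariance, the measure at every time is at most $K\Gamma$. A move preserves the indicator of one of the four events. If it changes $1_A$, then the state before or after it lies in the corresponding symmetric difference. Sum over the moves. $\square$

**Lemma S2.** *Assume (2.1).*

*(i) $Z\ge e^{-o(n)}$, uniformly in $X$ and $y$.*

*(ii) Under (a), $Z\to\infty$ as $\omega\to0$ with $X$ and $u$ fixed.*

*(iii) Under (b), for each $K>0$ there is $\omega_K>0$ such that $Z\ge e^{Kn}$ whenever $\omega\le\omega_K$ and $n$ is large.*

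**Proof.** The event $\{\tau\le1/n,\ \max_k|\lambda_k|\le n^{1/4}\}$ has prior probability $e^{-o(n)}$. On it, $\log|M|\le n\sum_kv_k\le\sqrt n$. Since $R\le1$, part (i) follows.

For the other parts, choose $L\ge1$ with $P_\pi(1/L\le|\lambda_1|\le L)\ge1/2$, and restrict every $|\lambda_k|$ to this interval. The arithmetic-geometric mean inequality and the definition of $\mu$ give
$$
|M|\le(1+n\tau^2L^2)^p,\qquad r\le L^2/(\mu\tau^2).
$$
As $\omega\downarrow0$, the function $\ell$ increases to $|M|^{-1/2}r^{-n'/2}$. For $\tau\ge1$, this limit is at least a positive multiple of $\tau^{n-p}$. Monotone convergence proves (ii).

For (iii), fix $g\ge1$ and further restrict $\tau^2$ to $[g/n,2g/n]$. This interval has prior probability at least $n^{-a_0-1}$ for large $n$. If $\omega\le1/g$, then $R\le(1+L^2/\kappa)/g$. Hence $Z\ge C^{-n}g^{\kappa n/2}$ for large $n$, where $C$ does not depend on $g$. Take $g$ large. $\square$

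## S2 Proof of Theorem 2.1

Put $z=X^\top y/\sqrt n$, $t=\sqrt n\,\tau$ and $w_k=t^2\lambda_k^2/(1+t^2\lambda_k^2)$. With respect to the product of $\mathrm{IG}(n'/2,Q_0/2)$ and the prior of $(\lambda,\tau^2)$, the density of $(\sigma^2,\lambda,\tau^2)$ under $\Pi^*$ is
$$
\prod_{k=1}^p(1-w_k)^{1/2}\exp\{w_kz_k^2/(2\sigma^2)\}. \tag{S4}
$$
In probability, $Q_0/n'\to1+\rho h^2$ and $\omega\to(1-\gamma)/(1+\rho h^2)$. We work on the event that $\omega$ is within a factor two of its limit. For large $h$, Lemma S2(iii) gives $Z\ge e^{2n}$. If $\sigma^2\ge\|y\|^2/(2n)$, then (S4) is at most $e^n$. This proves part (i).

For part (ii), use (2.4) to choose $\bar x>1/(2\rho)$ with $\rho G(\bar x)<\gamma$. Put
$$
D(w)=1+(\rho/\gamma)(e^{\bar xw}-1).
$$
Since $G(x)\ge x$, condition (2.4) also implies $\gamma>1/2$.

**Lemma S3.** *For every $t_0>0$,*
$$
\sup_{t\ge t_0}E_\pi\big[(1-w_1)^{1/2}D(w_1)\mid t\big]<1.
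$$

**Proof.** With $(1/2)_j$ denoting the rising factorial,
$$
D(w)-(1-w)^{-1/2}=\sum_{j\ge1}\{(\rho/\gamma)\bar x^j-(1/2)_j\}\,w^j/j!.
$$
The sequence $(\rho/\gamma)\bar x^j/(1/2)_j$ starts above one, and its successive ratios decrease to zero. The coefficients are therefore positive up to some $j_0$ and nonpositive afterwards. After division by $w^{j_0+1/2}$, the series decreases from $+\infty$ to $-\infty$ on $(0,1)$.

Let $g(l)=(1-w)^{1/2}D(w)-1$, where $w=l^2/(1+l^2)$. We have shown that $g$ changes sign once on $(0,\infty)$, from positive to negative, at some $l_0$. Substituting $s=\sqrt w$ gives
$$
\int_0^\infty\frac{g(l)}{l^2}\,dl=\int_0^1\frac{D(s^2)-(1-s^2)^{-1/2}}{s^2}\,ds=\frac\rho\gamma G(\bar x)-1<0.
$$
Since $l^2/(t^2+l^2)$ increases in $l$,
$$
E_\pi[g(t|\lambda_1|)\mid t]=\frac{2t}\pi\int_0^\infty\frac{g(l)}{l^2}\frac{l^2}{t^2+l^2}\,dl\le\frac{2t}{\pi}\frac{l_0^2}{t^2+l_0^2}\int_0^\infty\frac{g(l)}{l^2}\,dl<0.
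$$
The left side is continuous in $t$ and tends to $-1$ as $t\to\infty$. $\square$

**The data.** Let $x_k=n'z_k^2/\{2(1-\eta)Q_0\}$. We claim that there is $\eta\in(0,1/4]$ such that, for each large $h$, there is $C$ for which, with probability tending to one,
$$
\frac1p\sum_ke^{wx_k}\le D(w)\quad(0\le w\le1),\qquad \frac1p\sum_ke^{2x_k}\le C. \tag{S5}
$$
Let $Y=(hI+\xi)^2/\{2(1-\eta)(1+\rho h^2)\}$, where $I\sim\mathrm{Bernoulli}(\rho/\gamma)$ and $\xi\sim \mathrm N(0,1)$ are independent. For large $h$ we have $Ee^{3Y}<\infty$. The law of large numbers then gives the second bound, and also
$$
\frac1p\sum_k\frac{e^{wx_k}-1}{w}\to E\,\frac{e^{wY}-1}{w}.
$$
As $h\to\infty$ and $\eta\to0$, the right side tends to $(\rho/\gamma)(e^{w/(2\rho)}-1)/w$. Both convergences are uniform on $[0,1]$, because the functions, extended continuously to $w=0$, are monotone and the limits are continuous. The last limit lies below $\{D(w)-1\}/w$ by at least $(\rho/\gamma)\{\bar x-1/(2\rho)\}$. This proves the claim. Fix such data.

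**Four descriptions of the trap.** Write $A\lesssim A'$ if $\Pi^*(A\setminus A')\le e^{-c'n}$ for some $c'>0$ and all large $n$. Define
$$
A_\sigma=\{\sigma^2\ge(1-\eta)Q_0/n'\},\quad A_\beta=\{y^\top X\beta\le\epsilon_1Q_0\},\quad A_v=\{R\ge1-\epsilon_2\}.
$$
Regarding $R$ as a function of $(\lambda,t)$, let $A_\lambda$ be the set of $\lambda$ such that, for all $0\le t\le t_1$,
$$
\frac1p\sum_k\log(1+t^2\lambda_k^2)\ge2\log(1+t)-\delta,\qquad R\ge\frac1{1+t}-\delta. \tag{S6}
$$
We choose $\epsilon_1,\epsilon_2,t_1,\delta$, in that order, to obtain four inclusions.

*First, $A_\beta\lesssim A_\sigma$.* On $A_\beta$, the likelihood ratio of $\beta$ to $0$ is at most $e^{\epsilon_1Q_0/\sigma^2}$. Hence
$$
\Pi^*(A_\beta\setminus A_\sigma)\le E\big[e^{\epsilon_1\chi^2_{n'}}1\{\chi^2_{n'}>n'/(1-\eta)\}\big].
$$
By the Cauchy–Schwarz inequality, this is exponentially small when $\epsilon_1$ is small.

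*Second, $A_v\lesssim A_\beta$.* By (S1), $\Pi^*(A_v)\le(1-\epsilon_2)^{-n'/2}$. Apply (S3) with $\epsilon=\epsilon_1/2$, and take $\epsilon_2\le\epsilon_1/2$ sufficiently small.

*Third, $A_\lambda\lesssim A_v$.* Take $\delta\le\epsilon_2/2$ and $\lambda\in A_\lambda$. If $t\le\epsilon_2/2$, then $R\ge1-\epsilon_2$. If $t\ge t_1$, then
$$
\log\ell\le-p\log(1+t_1)+p/2-(n'/2)\log\omega\le-n,
$$
provided that $t_1$ is large. If $\epsilon_2/2\le t\le t_1$, then
$$
\log\ell\le-p\log(1+t)+\delta p/2-(n'/2)\log\{(1+t)^{-1}-\delta\}.
$$
At $\delta=0$, the right side equals $-(p-n'/2)\log(1+t)$. Since $\gamma>1/2$, it is at most $-c'n$ throughout this range when $\delta$ is small. Thus $\ell$ is exponentially small on $A_\lambda\setminus A_v$.

*Fourth, $A_\sigma\lesssim A_\lambda$.* For fixed $t$, the Cauchy prior gives
$$
E_\pi\log(1+t^2\lambda_1^2)=2\log(1+t),\qquad E_\pi w_1=t/(1+t).
$$
Also, $1-R=\sum_k(z_k^2/Q_0)w_k$. The weights sum to at most one and, by (S5), their squares sum to $O(1/n)$. Apply the Chernoff lower-tail bound to the first quantity in (S6) and Hoeffding's inequality to the second, with tolerance $\delta/2$, on a fine finite grid of values of $t$. Monotonicity in $t$ then gives $P_\pi(A_\lambda^c)\le e^{-c'n}$.

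On $A_\sigma$ we have $z_k^2/(2\sigma^2)\le x_k$. By (S4), the arithmetic-geometric mean inequality, (S5) and Lemma S3, the measure $\Pi^*(A_\sigma\cap\{t\ge t_0\})$ is exponentially small for every $t_0>0$. For $t<t_0$, use the Cauchy–Schwarz inequality and $e^{2wx}\le1+we^{2x}$ to obtain
$$
\Pi^*(A_\sigma\cap A_\lambda^c\cap\{t<t_0\})\le P_\pi(A_\lambda^c)^{1/2}e^{Ct_0p/2}.
$$
This is exponentially small when $t_0$ is small.

**Conclusion.** The four inclusions form a cycle, so all pairwise symmetric differences have exponentially small $\Pi^*$-measure.

The small-scale start has density at most $|M|^{1/2}/F(n^{-2})$ with respect to $\Pi^*$. Under this start,
$$
E\log|M|^{1/2}\le p\log(1+n^{-1/2})\le\sqrt n.
$$
Discard the event $\{\log|M|^{1/2}>n^{3/4}\}$, which has probability at most $n^{-1/4}$. The remaining initial measure is at most $e^{o(n)}\Pi^*$. It gives exponentially small mass to $A_\lambda^c$, and therefore to $A_\sigma^c$. Lemma S1 shows that, for small $c>0$, the paths leaving $A_\sigma$ within $e^{cn}$ moves have exponentially small mass. Finally, $A_\sigma\subset\{\sigma^2\ge\|y\|^2/(2n)\}$ for large $n$. $\square$

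## S3 Proof of Theorem 3.1

We first show that intermediate values of $r$ have exponentially small posterior probability. We then show that $\lambda$ alone reveals whether $r$ is near zero or near one.

Identify the column space of $X$ isometrically with $\mathbb R^p$, so that $X$ becomes an invertible $p\times p$ matrix $B$. With $\Lambda=\operatorname{diag}(\lambda)$ and $\Sigma=I+\tau^2B\Lambda^2B^\top$, we have $|M|=|\Sigma|$ and $r=u^\top\Sigma^{-1}u$. Let $\zeta=\beta/(\sigma\tau)$. Under the prior, its coordinates are independent copies of $\lambda_1$ times an independent standard normal variable.

Let $s_1\le\dots\le s_p$ be the singular values of $B$. For $J\subset\{1,\dots,p\}$, let $U_{j,J}$ consist of the vectors in the span of the first $j$ left singular vectors that are orthogonal to the columns indexed by $J$. Then $\dim U_{j,J}\ge j-|J|$. If $|\lambda_k|\le L$ for all $k\notin J$, then
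$$
x^\top B\Lambda^2B^\top x\le L^2s_j^2\|x\|^2\qquad(x\in U_{j,J}). \tag{S7}
$$

For a random vector $W$ with density $f$, let $\mathcal A(W)=\int\sqrt{f\phi}$, where $\phi$ is the standard normal density of the same dimension. This Hellinger affinity is at most one. For a mixture with weights $q_i$ and components $W_i$, it is at most $\sum_i\sqrt{q_i}\,\mathcal A(W_i)$.

We use the theorem of Cramér (1936): if the sum of two independent real random variables is normal, then each is normal or constant.

### S3.1 The barrier

**Lemma S4.** *For every $\delta>0$ there are $a_1<1$, $K>\delta$ and $\epsilon>0$ with the following property. Suppose that $(T,Y)$ is independent of $\zeta_1$, and that $T$ takes its values either in $[K,\infty)$ or in an interval $[x,(1+\epsilon)x]$ with $x\ge\delta$. Then $\mathcal A(T\zeta_1+Y)\le a_1$.*

**Proof.** Since $\zeta_1$ has a density, we can choose $K$ with $\sup_xP_\pi(|\zeta_1-x|\le1/K)\le1/2$. If $T\ge K$, then $P(|T\zeta_1+Y|\le1)\le1/2$. The standard normal probability of $[-1,1]$ exceeds $0.68$, so the affinity is bounded away from one in this case.

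If the lemma were false, there would therefore be $(T_i,Y_i)$, independent of $\zeta_1$, with $T_i\to x\in[\delta,K]$ uniformly and $\mathcal A(T_i\zeta_1+Y_i)\to1$. Then $x\zeta_1+Y_i$ converges in law to $\mathrm N(0,1)$, and $(Y_i)$ is tight. A subsequential limit gives $x\zeta_1+Y\sim \mathrm N(0,1)$ with independent summands.

By Cramér's theorem, $\zeta_1$ is normal. Its characteristic function is $s\mapsto E_\pi e^{-s^2\lambda_1^2/2}$, so uniqueness of Laplace transforms makes $\lambda_1^2$ constant. This contradicts the existence of the density $\pi_\lambda$. $\square$

**Lemma S5.** *For $0<\eta<1$ there is $c>0$, depending only on $(\pi_\lambda,\eta)$, such that the following holds for all large $p$ and every invertible $B$. Let $(T,S)$ have any distribution on $(0,\infty)\times(0,1-\eta]$. Let $\zeta$ have its prior distribution, let $\xi\sim \mathrm N_p(0,I)$, and let $(T,S)$, $\zeta$ and $\xi$ be independent. Then*
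$$
\mathcal A\big(TB\zeta+\sqrt S\,\xi\big)\le e^{-cp}.
$$

**Proof.** Write $W=TB\zeta+\sqrt S\,\xi$ and $j=\lceil p/2\rceil$. Rescaling $T$, we may assume that $s_j=1$. Put $x=\eta/4$ and $a_2=(1+x^2)^{-1/4}$. Choose $L$ so large that $q_L=P_\pi(|\lambda_1|>L)$ satisfies
$$
a_3:=a_2^{1/2}\big(1+\sqrt{q_L}/a_2\big)<1,
$$
and put $\delta=\sqrt{\eta/2}/L$.

*Suppose first that $T<\delta$.* Condition on $J=\{k:|\lambda_k|>L\}$, and let $P$ be the projection onto $U_{j,J}$. Given $(T,S,\lambda)$, the vector $PW$ is centered normal. By (S7), its covariance is at most $(1-2x)P$. The Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\mathcal A(W\mid J)&\le\big\{E[e^{x\|PW\|^2/2}\mid J]\;Ee^{-x\|P\xi\|^2/2}\big\}^{1/2}\\
&\le\{(1-x+2x^2)(1+x)\}^{-\dim U_{j,J}/4}\le a_2^{p/2-|J|}.
\end{aligned}
$$
Summing over $J$ gives $\mathcal A(W)\le\sum_Jq_L^{|J|/2}a_2^{p/2-|J|}=a_3^p$.

*Suppose next that $T\ge\delta$.* Take $a_1,K,\epsilon$ from Lemma S4 applied with $\delta/2$. Assume that $T$ lies in $[2K,\infty)$ or in one interval whose endpoints have ratio at most $1+\epsilon$.

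Apply the Gram–Schmidt procedure to the columns of $B$, always choosing next the column farthest from the span of those already chosen. After a column permutation and a rotation, neither of which changes $\mathcal A(W)$, the matrix $B$ is upper triangular with positive diagonal. At least $p/2$ singular values are at least one. Hence, after a subspace of dimension $k-1$ is projected out, the squared Frobenius norm is at least $p/2-k+1$. It follows that
$$
B_{kk}^2\ge(p/2-k+1)/p\ge1/4\qquad(k\le\lceil p/4\rceil).
$$
Now $W_k=TB_{kk}\zeta_k+Y_k$, where $\zeta_k$ is independent of $(T,Y_k,W_{k+1},\dots,W_p)$. For $k\le\lceil p/4\rceil$, Lemma S4 therefore applies to the conditional law of $W_k$ given $W_{k+1},\dots,W_p$. Factor the density of $W$ into its successive conditional densities and integrate over $W_1,W_2,\dots$ in turn. This gives $\mathcal A(W)\le a_1^{p/4}$.

Finally, $(0,\infty)$ can be partitioned into finitely many intervals of the above types, and their number does not depend on $p$ or $B$. Condition on the interval containing $T$ and use the mixture bound. $\square$

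**Lemma S6.** *For $0<\eta<1/2$ there is $c_1>0$, depending only on $(\pi_\lambda,\eta)$, such that with probability tending to one over $u$, uniformly in $B$ and $\pi_\tau$,*
$$
E_\pi\big[|\Sigma|^{-1/2}r^{-p/2}\big]\le p,\qquad H:=E_\pi\big[|\Sigma|^{-1/2}r^{-p/2}1\{\eta<r<1-\eta\}\big]\le e^{-c_1p}.
$$

**Proof.** Computing the volume of an ellipsoid in polar coordinates shows that $|\Sigma|^{-1/2}r^{-p/2}$ has mean one over $u$. Markov's inequality gives the first bound.

For the second, write $u=z/\|z\|$ with $z\sim \mathrm N_p(0,I)$, and let $w=\|z\|^2/p$. Let $S$ be uniform on $(0,1-\eta/2)$ and independent of $(\lambda,\tau)$. Let $f$ be the mixture of the densities $\mathrm N_p(0,S\Sigma)$ over $S$ and the prior. Lemma S5, with $T=\sqrt S\,\tau$, gives $E\sqrt{f(z)/\phi(z)}\le e^{-cp}$. Thus, with probability tending to one,
$$
f(z)/\phi(z)\le e^{-cp},\qquad 1/2\le w\le1+\eta/4.
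$$
If $\eta<r<1-\eta$ and $p$ is large, the interval $[rw,(1+1/p)rw]$ lies in the support of $S$ and has length at least $\eta/(2p)$. For $s$ in this interval,
$$
\frac{\mathrm N_p(z\mid0,s\Sigma)}{\phi(z)}\ge e^{-1/2}|\Sigma|^{-1/2}r^{-p/2}\Big(\frac{e^{w-1}}w\Big)^{p/2}\ge\frac12|\Sigma|^{-1/2}r^{-p/2}.
$$
Therefore $f(z)/\phi(z)\ge\eta H/(4p)$, and we can take $c_1=c/2$. $\square$

### S3.2 The local scales identify the phase

**Lemma S7.** *There are $c_0,\eta_0>0$, depending only on $\pi_\lambda$, with the following property. Suppose that $n'\le2p$. With probability tending to one over $u$, uniformly in $B$, there is a set $\mathcal E\subset\mathbb R^p$ such that, for every $h>0$ and $y=hu+e$,*
$$
P_\pi(\lambda\in\mathcal E)\le e^{-c_0p},\qquad \Pi(\lambda\notin\mathcal E,\ r\le\eta_0)\le e^{-c_0p}.
$$

**Proof.** Under $\Pi$, given $(\beta,\sigma^2,\tau^2)$, the $\lambda_k$ are independent with densities proportional to
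$$
\pi_\lambda(l)\,|l|^{-1}e^{-\zeta_k^2/(2l^2)}.
$$
These are also their prior conditional densities given $\zeta_k$.

*Step 1: a test for one coordinate.* Fix $l$ with $0<P_\pi(|\lambda_1|\le l)<1$. By the monotone likelihood ratio, $P_\pi(|\lambda_1|\le l\mid|\zeta_1|=x)$ is strictly decreasing in $x>0$. It is continuous and averages to the unconditional probability, so it equals that probability at a unique point $x(l)>0$.

The function $x(l)$ is not constant. Otherwise, for some $x$, the conditional and unconditional laws of $|\lambda_1|$ would coincide. Then $|\lambda_1|^{-1}e^{-x^2/(2\lambda_1^2)}$ would be almost surely constant, which allows at most two values of $|\lambda_1|$.

Choose $x(l_1)<x_0<x(l_0)$. Define $I(w)=[-l_0,l_0]$ if $|w|\le x_0$, and $I(w)=\mathbb R\setminus[-l_1,l_1]$ otherwise. By continuity and monotonicity, there is $\delta\in(0,1)$ such that
$$
P_\pi\{\lambda_1\in I(w)\mid\zeta_1=x\}\ge P_\pi\{\lambda_1\in I(w)\}+\delta\quad\text{if }x\ne0,\ |x-w|\le\delta. \tag{S8}
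$$

*Step 2: a set of small prior probability.* For $w\in\mathbb R^p$, put
$$
T_w(\lambda)=\sum_{k=1}^p\big[1\{\lambda_k\in I(w_k)\}-P_\pi\{\lambda_1\in I(w_k)\}\big].
$$
Let $j=\lceil\alpha p\rceil$, and let $V$ be the span of $B^{-1}u$ and the first $j$ right singular vectors of $B$. The function $T_w$ depends on $w$ only through the signs of the $2p$ affine functions $w_k\pm x_0$. By the standard count for hyperplane arrangements, the number of sign patterns on $V$ is at most
$$
\sum_{i\le j+1}2^i\binom{2p}{i}\le\Big(\frac{4ep}{j+1}\Big)^{j+1}.
$$
Fix $\alpha>0$ so small that this is at most $e^{\delta^2p/4}$ for large $p$. Hoeffding's inequality gives $P_\pi(T_w\ge\delta p/2)\le e^{-\delta^2p/2}$ for each $w$. Therefore
$$
\mathcal E_1=\Big\{\lambda:\max_{w\in V}T_w(\lambda)\ge\delta p/2\Big\}
$$
has prior probability at most $e^{-\delta^2p/4}$.

*Step 3: large $\tau$.* Let $K^2=32/\delta^3$. By (S2), $\|y-X\beta\|^2\le4p\sigma^2$ outside an event of exponentially small posterior probability. When this holds and $\tau s_j\ge K$, we have
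$$
\Big\|B\Big(\zeta-\frac h{\sigma\tau}B^{-1}u\Big)\Big\|^2\le\frac{4p}{\tau^2},\qquad\text{so}\qquad \operatorname{dist}(\zeta,V)^2\le\frac{4p}{\tau^2s_j^2}\le\frac{\delta^3p}8.
$$
Let $w$ be the projection of $\zeta$ onto $V$. At most $\delta p/8$ coordinates satisfy $|\zeta_k-w_k|>\delta$. By (S8), the mean of $T_w(\lambda)$ given $(\beta,\sigma^2,\tau^2)$ is at least $3\delta p/4$. By Hoeffding's inequality, the conditional probability that $\lambda\notin\mathcal E_1$ is at most $e^{-\delta^2p/8}$. Hence $\Pi(\lambda\notin\mathcal E_1,\ \tau s_j\ge K)$ is exponentially small, uniformly in $h$.

*Step 4: small $\tau$.* Let $\mathcal E_2$ be the set of $\lambda$ for which $J=\{k:|\lambda_k|>L\}$ has more than $j/2$ elements. Choose $L$ so that
$$
P_\pi(\mathcal E_2)\le2^pP_\pi(|\lambda_1|>L)^{\alpha p/2}\le e^{-p}.
$$
Let $P_J$ be the projection onto $U_{j,J}$, and write $u=z/\|z\|$ with $z$ standard normal. If $|J|\le j/2$, the chi-square lower-tail bound gives
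$$
P(\|P_Jz\|^2\le\epsilon p)\le(2e\epsilon/\alpha)^{\alpha p/4}\le3^{-p}
$$
for a sufficiently small fixed $\epsilon$. There are at most $2^p$ such sets. Thus, with probability tending to one, $\|P_Ju\|^2\ge\epsilon/2$ for all of them.

Suppose now that $\lambda\notin\mathcal E_2$ and $\tau s_j<K$. Apply $(x^\top u)^2\le(x^\top\Sigma x)\,r$ with $x=P_Ju$. By (S7),
$$
r\ge\frac{\|P_Ju\|^2}{1+K^2L^2}\ge\frac{\epsilon}{2(1+K^2L^2)}=:2\eta_0.
$$
The set $\mathcal E=\mathcal E_1\cup\mathcal E_2$ therefore has both required properties. $\square$

### S3.3 Completion of the proof

Take $c_0,\eta_0$ from Lemma S7. Fix $0<\eta\le\min(\eta_0,10^{-5})$ with $-\log(1-\eta)\le c_0/2$. Take $c_1$ from Lemma S6, and choose $\gamma_0\in[2/3,1)$ with
$$
(1-\gamma_0)\log(1/\eta)\le c_1/2.
$$
These constants depend only on $\pi_\lambda$, and $n'\le2p$ for large $n$. Fix $u$ for which both lemmas hold. Put $A=\{r\le\eta\}$ and $A'=\{r\ge1-\eta\}$. These events are determined by $v$ and do not depend on $h$.

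Since $R\ge r$, for every $h>0$ we have
$$
\begin{aligned}
\Pi\{(A\cup A')^c\}&\le Z^{-1}\eta^{-(n'-p)/2}e^{-c_1p},\\
\Pi(A'\cap\{\lambda\in\mathcal E\})&\le Z^{-1}(1-\eta)^{-n'/2}e^{-c_0p}.
\end{aligned}
$$
Combine these bounds with Lemmas S2(i) and S7. There is $c_2>0$, depending only on $\pi_\lambda$, such that for large $n$,
$$
\Pi\{(A\cup A')^c\}\le e^{-c_2n},\qquad \Pi(A\,\triangle\,\{\lambda\in\mathcal E\})\le e^{-c_2n}. \tag{S9}
$$

**Balancing the phases.** As $h$ ranges over $(0,\infty)$, $\omega$ ranges over $(0,1)$. By dominated convergence, $\Pi(A)$ is continuous in $\omega$. At $\omega=1/100$, the first bound of Lemma S6 gives
$$
\Pi(A)\le Z^{-1}100^{n'/2}\eta^{p/2}p\le Z^{-1}p\,10^{-p/2}\to0.
$$
On the other hand, $\Pi(A^c)\le\eta^{-n'/2}/Z$. By Lemma S2(ii) or (iii), this is less than $1/2$ for small $\omega$, and under (b) a constant $\omega=\omega_0<1/100$ suffices. We can therefore choose $h$ with
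$$
\Pi(A)=1/2,\qquad \omega\le1/100,
$$
and with $\omega\ge\omega_0$ under (b). This defines $y_*$ and proves (iii).

**Perturbing the data.** Let $\|y-y_*\|\le\delta\sqrt{n-p}$, where $0\le\delta\le1/100$. Keep $A$, $A'$ and $\mathcal E$ as defined for $y_*$. For each $v$, including $v=0$, the function $\sqrt Q$ is 1-Lipschitz in $y$ and is at least $\sqrt{n-p}$ at $y_*$. It therefore changes by a factor in $[1-\delta,1+\delta]$.

Consequently, the posterior density of $(\lambda,\tau^2)$ changes by a factor between $1/\Delta$ and $\Delta$, where
$$
\Delta=\{(1+\delta)/(1-\delta)\}^{n'}.
$$
For the data $y$, the bounds (S9) hold with an extra factor $\Delta$. Moreover, $R\le0.02$ on $A$ and $R\ge0.95$ on $A'$.

By (S2), and by (S3) with $\epsilon=1/4$, each of the events
$$
\{\sigma^2\le Q_0/(10n')\},\qquad\{y^\top X\beta\ge Q_0/2\},\qquad\{\lambda\in\mathcal E\},\qquad A
$$
differs from $A$ by posterior probability at most $\Delta e^{-c_3n}$. Here $c_3>0$ depends only on $\pi_\lambda$. These events are determined by $\sigma^2$, $\beta$, $\lambda$ and $v$, respectively.

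Start from $\Pi$ conditioned on the less probable of $A$ and $A^c$. That event has probability between $1/(2\Delta)$ and $1/2$. By Lemma S1, the total variation distance after $m$ moves is at least
$$
1/2-4m\Delta^2e^{-c_3n}.
$$
Taking $\delta=0$ proves (i). Taking a constant $\delta>0$ so small that $\Delta^2\le e^{c_3n/2}$ proves (ii). In both parts we may use $c=\min(\delta,c_3/4)$ with this positive $\delta$. $\square$

## S4 Proof of Theorem 3.2

Every scan ends with an exact draw of $(\sigma^2,\tilde\beta,\theta)$ given $(\lambda,\tau^2)$. After the first scan it therefore suffices to study the chain of $(\lambda,\tau^2)$. One transition of this chain draws $(\sigma^2,\tilde\beta,\theta)$, then a new $\lambda$, and then a new $\tau^2$. We show that its two-step kernel dominates $\varepsilon$ times a fixed probability measure.

Let $\hat\beta$ be the least squares estimate. The mean in (2.2) equals $\hat\beta+(I-dX^\top X)(\beta-\hat\beta)$, so
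$$
E[\|\theta\|^2\mid\beta,\sigma^2]\le pd\sigma^2+2\big(\|y\|^2+\|y-X\beta\|^2\big)/\mu.
$$
By (S2), $E[\|y\|^2/\sigma^2\mid\lambda,\tau^2]\le n'/\omega$. Using (S2) again and $d\mu<1$, we obtain
$$
E\Big[\frac{\|y\|^2+\|\tilde\beta\|^2+\|\theta\|^2/d}{\sigma^2}\ \Big|\ \lambda,\tau^2\Big]\le\frac{10n'}{\omega d\mu}=:\frac K2.
$$
Let $\mathcal G$ be the event that the ratio inside this expectation is at most $K$. It has probability at least $1/2$ from every state. Put $K'=L^2Kt/d\ge K$.

*First transition.* On $\mathcal G$, the density of the new $\tau^2$ is proportional to $\pi_\tau(\tau^2)g(\tau)$, where $e^{-K}\psi\le g\le\psi$ for some nonincreasing function $\psi$.

- For H1, take $g=\ell$ and $\psi=\omega^{-n'/2}|M|^{-1/2}$, and use $\omega^{n'/2}\ge e^{-K}$.
- For H2, take $g(\tau)=\exp\{-\|y-\tau X\Lambda\tilde\beta\|^2/(2\sigma^2)\}$ and $\psi(\tau)=\sup_{s\ge\tau}g(s)$. The function $g$ is unimodal, is at most one, and satisfies $g(0)\ge e^{-K}$.

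Reweighting by a nonincreasing function cannot reduce the probability of $(0,t]$. Hence the first transition reaches $\{\tau^2\le t\}$ with probability at least $e^{-K}F(t)/2$.

*Second transition.* Suppose that $\tau^2\le t$ and that $\mathcal G$ occurs. The normalizing constant of (2.3) is at most one, so the new $\lambda$ has density at least $e^{-K'}\prod_k\pi_\lambda(\lambda_k)$ on $[-L,L]^p$.

In H1, the law of the new $\tau^2$ depends only on the new $\lambda$. In H2, for $\lambda\in[-L,L]^p$ and $\tau^2\le t$,
$$
g(\tau)\ge\exp\big\{-\big(\|y\|^2+tL^2\|\tilde\beta\|^2/d\big)/\sigma^2\big\}\ge e^{-K'},
$$
so the new $\tau^2$ has density at least $e^{-K'}\pi_\tau$ on $(0,t]$.

In both cases, the two-step kernel dominates a fixed measure of mass at least
$$
2^{-p-2}F(t)^2e^{-3K'}=\varepsilon.
$$
Doeblin's bound completes the proof. $\square$
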